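# All Scales for the Price of One: The Communication Cost of Distributed Multifractal Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—A record of $N$ integer samples is stored on $K$ networked nodes. We determine how much they must communicate to learn its structure functions, within relative error $\varepsilon$, at all orders $0<q\le Q$ and on any prescribed set of scales, possibly all $N-1$ of them. Fix $Q\ge2$, and let $R$ be a known bound on the ratio of the largest to the mean term of order $Q$; the choice $R=N$ is valid for every record. A randomized interactive protocol sends $R^{1-2/Q}$ bits per link, up to a factor polynomial in $\log N$, the word length and $1/\varepsilon$. This holds on every connected network and for every storage layout, without a halo exchange or a signal model. For contiguous shards on a star, the total traffic is $K+R^{1-2/Q}$ up to the same factor. Both bounds are optimal in the worst case, already for a single scale. For unrestricted records, exact answers, deterministic protocols, one-way protocols and negative orders each require $\Omega(N)$ bits. The front-end matters. Overlapping detrended fluctuation analysis with a resolution floor can be approximated deterministically at all scales and orders $|q|\le Q$, with traffic nearly linear in $K$, for contiguous shards on a star. For third differences and positive $q\ne2$, even the approximate answer has no polylogarithmic description.**

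***Index Terms*—Multifractal analysis, structure functions, distributed estimation, communication complexity, sumsets, Fourier sampling.**

## I. Introduction

MULTIFRACTAL analysis reads the scaling exponents of a signal $Y$ from the way its moments depend on scale. The classical moments are the structure functions [2],

$$S_q(s)=\sum_{t=0}^{N-s-1}|Y(t+s)-Y(t)|^q,\qquad 1\le s<N. \tag{1}$$

Pratiher [1] asked whether nodes that each store one shard of a record can reproduce the centralized analysis with little communication. That work shows that averaging shard estimates is biased. It also shows that moments can be pooled exactly once each node has received a *halo* of raw samples from its neighbors in time.

Two costs remain. First, the halo is as long as the largest scale, so an analysis at scales comparable to the shard length moves a constant fraction of the record. Second, the pooled array grows with the number of scales. The algorithm of [1] avoids this growth by exchanging only fitted parameters, but the nodes then never see the log-log plot. That plot is needed to choose a scaling range and to detect crossovers or seasonal dips. It cannot be interpolated from a fixed sparse grid, because $S_q$ may be small at an isolated scale.

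This paper shows that the whole plot costs essentially as much as one of its points, and determines that cost. The governing quantity is the moment-dominance ratio, which [1] uses to bound the error caused by omitting the halo. The protocol has three steps.

*Windows built from scales.* Suppose that $S_q(s)\le\Delta$ for all $s$ in a set $B$. Short sums of these scales are approximate periods of the record. We use them to build windows, in general far from being intervals, that contain every increment at every scale in $B$ equally often. The record varies little within these windows, on average.

*Sampling windows.* A few windows, drawn in proportion to their variation, serve all scales in $B$. Drawing one is a single-scale problem, and it is the only expensive operation.

*Reading a window.* Inside a window, an additive approximation suffices, and a few sampled frequencies give it at all scales. Scales with $S_q(s)$ close to $\Delta$ are then settled, and $\Delta$ is halved.

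*Contributions.* (i) We give a protocol for all scales and all orders in $(0,Q]$, valid for every layout (Theorem 1). (ii) We show that its cost is optimal up to the factor defined below, and that approximation, randomization, interaction and positivity of the order are each necessary for unrestricted records (Theorem 2). (iii) We show that the cost of an all-scale analysis depends on the front-end (Theorems 3 and 4).

*Organization.* Section II discusses earlier work. Section III states the main results, Section IV builds the protocol, and Section V treats other front-ends. Section VI concludes. All proofs are in the Appendix.

*Notation.* Samples are integers with $|Y(t)|\le2^b$, $b\ge1$. The accuracy $\varepsilon$ and the failure probability $\delta$ lie in $(0,\frac12]$. The largest order $Q\ge2$ is fixed. Put $\Lambda=b+1/\varepsilon+\log_2(N/\delta)$. We write $\tilde O(f)$ for a quantity at most $f\Lambda^C$, where $C$ depends only on $Q$ and, in Section V, on the detrending degree. Intervals of positions contain only integers, and $\|\cdot\|$ is the Euclidean or operator norm.

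## II. Related Work

*One scale.* For fixed $s$, (1) is the $q$-th moment of a vector that is linear in the data. Such moments have sketches of size $\tilde O(1)$ for $q=2$ [4] and $\tilde O(N^{1-2/q})$ for $q>2$ [5], and the exponent is optimal [6]. Our sampler is a form of precision sampling [7], and our communication lower bounds are reductions from known ones. Using these sketches scale by scale multiplies the cost by the number of scales.

*All alignments.* Sketches and streaming algorithms for distances at all alignments have been studied for the Hamming distance [8], [9] and for $\ell_p$ with $p\le2$ [10]. Uznański [11] uses sampled frequencies to estimate Hamming distances at all alignments. That principle is also behind our Lemma 2, and we do not claim it. Sums of well-matching shifts appear in a recent offline algorithm for Hamming distances [12]. Our contribution is the reduction from all scales to one, for a record split among many nodes and for orders above 2, where the Hilbert-space structure is lost. For these orders we know of no earlier sublinear bound at all scales.

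*Short descriptions.* For a periodic record, $S_2$ is the Laplacian spectrum of a weighted Cayley graph. Cayley sparsification [13] therefore gives the periodic, second-order case of Corollary 1(b). Our halving of $\Delta$ resembles the chain of sparsifiers in [14]. Theorem 3 uses the spectral checkpoints of sliding-window linear algebra [15]. Theorem 4 follows the idea of Briët and Labib [16] and Briët and Green [17] of placing locally decodable codes in multiple correlations. We apply it to the codes of Grolmusz and Efremenko [18], [19].

## III. The Cost of Structure Functions

### A. Model

The $K\le N$ nodes form a connected graph. A *layout* assigns each sample to one node. It is *contiguous* if every node stores an interval. The graph, the layout, the parameters and a set $\mathcal S\subseteq[1,N)$ of requested scales are public, and the nodes share a random string. Only transmitted bits are counted.

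**Assumption 1 (Moment dominance).** *A number $R\in[1,N]$ is known such that, for all $s\in\mathcal S$,*

$$\max_t|Y(t+s)-Y(t)|^Q\le R\,\frac{S_Q(s)}{N-s}.$$

With $R=N$ this is no restriction. The assumption implies the same inequality for every order $q\in(0,Q]$, because $u^q\ge u^Q$ on $[0,1]$.

### B. Upper Bound

**Theorem 1 (All scales for the price of one).** *Under Assumption 1, there is a protocol after which, with probability at least $1-\delta$, every node holds the same table $\hat S$ with*

$$|\hat S_q(s)-S_q(s)|\le\varepsilon S_q(s)\qquad\text{for all }s\in\mathcal S,\ 0<q\le Q. \tag{2}$$

*It uses $\tilde O(1)$ sweeps of a spanning tree.*

(a) *For every network and layout, each link carries $\tilde O(R^{1-2/Q})$ bits.*

(b) *For a contiguous layout on a star, the total traffic can be made $\tilde O(K+R^{1-2/Q})$ bits.*

Neither bound depends on the number of scales or on the largest scale. For example, all orders up to 4 cost $\tilde O(\sqrt N)$ bits per link for an arbitrary record, and $\tilde O(1)$ when $R$ is polylogarithmic.

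**Corollary 1 (Exponents and descriptions).**

(a) *Let $\hat\zeta(q)=\sum_ja_j\log_2[S_q(s_j)/(N-s_j)]$ be a centralized regression estimate, with $s_j\in\mathcal S$ and $S_q(s_j)>0$. Under (2), replacing $S$ by $\hat S$ changes it by at most $2\varepsilon\sum_j|a_j|$, even if the scales and weights are chosen after seeing $\hat S$.*

(b) *There is a family of $2^{\tilde O(1)}$ tables, depending only on $N,b,\varepsilon,Q$, that contains for every record a table satisfying (2) at all scales.*

Thus the answer is always short. The factor $R^{1-2/Q}$ is the cost of finding it.

### C. Lower Bounds

**Theorem 2 (Optimality).** *Let $N$ be even, $\varepsilon=\frac12$, $\delta=\frac13$, and $b\ge C\log N$, with $C$ large enough in terms of the order. Suppose that one group of nodes stores the first half of the record and the remaining nodes store the second half. Except in (e), let $\mathcal S=\{N/2\}$.*

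(a) *For $Q>2$ and $2\le R\le N$, achieving (2) under Assumption 1 requires $\Omega(R^{1-2/Q})$ bits between the groups.*

(b) *If each group has $K/2$ nodes, the total traffic is $\Omega(K)$, even for $R=1$.*

*For unrestricted records, $\Omega(N)$ bits must pass between the groups in each of the following cases:*

(c) *a fixed order $q<0$ is requested, with zero increments discarded;*

(d) *a fixed order $q>0$ is requested, and the protocol is deterministic or its answer is exact;*

(e) *a fixed order $q>0$ is requested at all scales, and the second group sends nothing to the first.*

Part (a) with $K=2$ matches Theorem 1(a). Parts (a) and (b) together match Theorem 1(b). Part (e), which uses scales above $N/2$, excludes every method that merges short, independently computed shard summaries.

## IV. The Protocol

Call an operation *reliable* if its probability of erring or exceeding its stated cost is at most $\tilde O(N)2^{-\Lambda^2}$. A sequence of $\tilde O(1)$ reliable operations is reliable. Below, $\eta\in(0,1)$ denotes any accuracy with $1/\eta=\tilde O(1)$.

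### A. Two Sampling Tools

**Lemma 1 (Threshold sampling).** *Let $v=\sum_iv^{(i)}$, where node $i$ knows $v^{(i)}:[1,n]\to\mathbb Z^D$ and $n\le2N$. Let $p\in(0,Q]$, $\tau\ge1$ and $\rho\in(0,1]$ be public. Assume that $D$, $1/p$, $\log\tau$ and the bit lengths of the entries are $\tilde O(1)$, and that*

$$\sum_t\|v(t)\|^p\le\tau,\qquad\max_t\|v(t)\|^p\le\rho\tau.$$

*Let $U_t$ be shared independent uniform variables on $(0,1)$, and put $\vartheta=\min(1,2/p)$. The nodes can reliably find*

$$T=\{t:\|v(t)\|^p\ge\tau U_t\}$$

*and the values of $v$ on $T$, with $\tilde O(1+(\rho n)^{1-\vartheta})$ bits per link. Moreover, $\mathbb E|T|^2\le2$ and $\Pr(|T|>\Lambda^2)\le2^{-\Lambda^2}$.*

From now on, fix $q\in(0,Q]$ with $1/q=\tilde O(1)$.

**Lemma 2 (Reading a window).** *Let $I,J\subseteq[0,N)$ be public. Let $\alpha:I\to\mathbb Z$ and $\beta:J\to\mathbb Z$ be bounded by $2^{b+1}$, each value being known to one designated node. Put*

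$$W=\sum_I|\alpha|^q+\sum_J|\beta|^q,\qquad\Psi(e)=\sum_{t\in I,\ t+e\in J}|\beta(t+e)-\alpha(t)|^q. \tag{3}$$

*If $W>0$, the nodes can reliably learn $\Psi(e)/W$ within $\eta$, for all $e\in[0,N)$, with $\tilde O(1)$ bits per link.*

Note that $0\le\Psi(e)\le2^QW$. Applying Lemma 2 to the whole record is not enough, because $W$ can exceed $S_q(s)$ by an enormous factor. The next construction removes this factor.

### B. Windows Built From Scales

Let $k_0=\lceil\log_2N\rceil$. For a nonempty set $B\subseteq\mathcal S$, write

$$s_0=\min B,\qquad\ell=N-s_0,\qquad E=B-s_0.$$

Call $B$ a *block* if $\max E\le\ell/(2k_0)$.

For a block, let $kE$ be the set of sums of $k$ elements of $E$, with $0E=\{0\}$. These sets increase with $k$ and lie in $[0,\ell/2]$ for $k\le k_0$. Since $|k_0E|\le N\le2^{k_0}$, some $k<k_0$ satisfies $|(k+1)E|\le2|kE|$. Take the least such $k$ and set

$$H=kE,\qquad H'=H+E,\qquad h^*=\max H'\le\ell/2.$$

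A *center* is an integer $c\in[-h^*,\ell)$. Its *reference position* is $c^\circ=c$ if $c\ge0$, and $c^\circ=c+h^*$ otherwise. Its window consists of

$$I_c=(c+H)\cap[0,\ell),\qquad\alpha_c(t)=Y(t)-Y(c^\circ),$$

$$J_c=(c+H')\cap[0,\ell),\qquad\beta_c(t)=Y(t+s_0)-Y(c^\circ).$$

Let $W_c$ and $\Psi_c$ be the quantities (3) for this window.

Finally, let $\Pi$ be the disjoint union of $H$ and $H'$, so that $|\Pi|\le3|H|$. Each $\pi\in\Pi$ defines a *probe* $v_\pi$, a vector indexed by the centers. It is $v_\pi(c)=\alpha_c(c+h)$ if $\pi$ is the element $h$ of $H$, and $v_\pi(c)=\beta_c(c+h)$ if $\pi$ is the element $h$ of $H'$. In both cases $v_\pi(c)=0$ when $c+h\notin[0,\ell)$. By construction,

$$W_c=\sum_{\pi\in\Pi}|v_\pi(c)|^q. \tag{4}$$

**Proposition 1 (Exact localization).** *For every block and every $e\in E$,*

$$\sum_c\Psi_c(e)=|H|\,S_q(s_0+e). \tag{5}$$

*If Assumption 1 holds and $S_q\le\Delta$ on the block, then every probe satisfies*

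$$\sum_c|v_\pi(c)|^q\le\tau,\qquad\max_c|v_\pi(c)|^q\le\frac R\ell\,\tau,\qquad\text{where }\tau=2(5k_0)^Q\Delta. \tag{6}$$

### C. Algorithm

A *trial* draws $\pi\in\Pi$ uniformly, applies Lemma 1 to $v_\pi$, and forms

$$Z(e)=\frac{|\Pi|\,\tau}{|H|}\sum_{c\in T}\frac{\Psi_c(e)}{W_c},\qquad e\in E. \tag{7}$$

The ratios are estimated by Lemma 2. One trial thus concerns every scale of the block, while its probe involves only two samples per center.

**Proposition 2 (One block).** *Let Assumption 1 hold, and let $S_q\le\Delta$ on a public block, where $\Delta\ge1$ is public and $\log\Delta=\tilde O(1)$. With $\tilde O(1)$ trials, the nodes reliably learn $S_q(s)$ within $\eta\Delta$ at every scale of the block. The cost satisfies both bounds of Theorem 1.*

**Algorithm 1** (order $q$, accuracy $\varepsilon$)

1. Mark all scales of $\mathcal S$ as open. Let $\Delta$ be the least power of two that is at least $N2^{(b+1)Q}$.
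2. Partition the open scales into blocks. To do so, repeatedly take the smallest unassigned scale $s_0$ together with all open scales in $[s_0,\,s_0+(N-s_0)/(2k_0)]$.
3. Apply Proposition 2 to each block with $\eta=\varepsilon/4$.
4. Close every scale whose estimate is at least $3\Delta/8$, and output that estimate.
5. If $\Delta>1$, halve $\Delta$ and return to step 2. Otherwise output 0 at the scales still open.

## V. Other Front-Ends

### A. Linear Front-Ends at One Scale

Lemma 1 alone removes the halo for any linear front-end, one scale at a time.

**Proposition 3.** *Consider $n\le2N$ terms $\|A_tY\|$, where the $A_t$ are public integer matrices with at most $N$ rows and $\tilde O(1)$-bit entries. Suppose that the largest $Q$-th power of a term is at most $R$ times the mean $Q$-th power, with $R\in[1,n]$ known. On every network and layout, the nodes can reliably learn $\sum_t\|A_tY\|^q$ within relative error $\varepsilon$, for all $0<q\le Q$, with $\tilde O(R^{1-2/Q})$ bits per link.*

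After clearing denominators, this covers the MFDFA and MFDMA front-ends of [1], and its wavelet structure functions with fixed-precision filters. The next two results concern all scales at once.

### B. Detrended Fluctuations

Fix a degree $m$. Let $V(t,s)$ be the residual sum of squares of the degree-$m$ polynomial fit to $Y$ on $[t,t+s)$, raised to the floor $2^{-b}$ if it is smaller. The mean moment of MFDFA [3] with overlapping segments is $s^{-q/2}u_q(s)$, where

$$u_q(s)=\frac1{N-s+1}\sum_{t=0}^{N-s}V(t,s)^{q/2}.$$

**Theorem 3 (Detrended fluctuations).** *For a contiguous layout on a star, a deterministic protocol with total traffic $\tilde O(K)$ gives every node $u_q(s)$ within relative error $\varepsilon$, for all $|q|\le Q$ and $m+2\le s\le N$. No dominance assumption is needed.*

### C. Higher Differences

Let $S^{(3)}_q(s)=\sum_{t=0}^{N-3s-1}|Y(t+3s)-3Y(t+2s)+3Y(t+s)-Y(t)|^q$. This is the simplest filter with three vanishing moments.

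**Theorem 4 (No short description).** *For every $q>0$ with $q\ne2$, there are $\varepsilon_q,c>0$ such that the following holds for infinitely many $N$. Suppose that a family $\mathcal F$ of tables contains, for every record in $\{\pm1,\pm3\}^N$, an approximation of $S_q^{(3)}$ within relative error $\varepsilon_q$ at all scales. Then*

$$\log_2|\mathcal F|\ge\exp\Big(c\,\frac{(\log\log N)^2}{\log\log\log N}\Big).$$

The right-hand side exceeds every power of $\log N$. Corollary 1(b) therefore does not extend to general filters.

## VI. Conclusion

Up to factors polynomial in $\Lambda$, the structure functions of a distributed record cost $R^{1-2/Q}$ bits per link in the worst case, whether one scale or all scales are requested. The nodes obtain the centralized log-log plots to any prescribed relative accuracy, for every layout and without a halo.

Three limitations remain. First, the exponents hidden in $\tilde O$ are large and grow with $Q$. The results are asymptotic, and we claim no practical gain at the sizes studied in [1]. Second, a value $R<N$ must be known in advance. Third, we have not determined the optimal total traffic for noncontiguous layouts, or the all-scale cost of wavelet front-ends.

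## Appendix: Proofs

We use two standard facts.

- **(C)** If $X$ is a sum of independent $[0,1]$-valued variables and $\lambda\ge6\,\mathbb EX$, then $\Pr(X\ge\lambda)\le2^{-\lambda}$.
- **(M)** If $\operatorname{Var}Z\le\sigma^2$, the median of $O(\Lambda^2)$ means of $\lceil4\sigma^2/a^2\rceil$ independent copies of $Z$ is within $a$ of $\mathbb EZ$, except with probability $2^{-\Lambda^2}$.

Every call uses fresh randomness. Summing one $\tilde O(1)$-bit integer per node along a spanning tree, and broadcasting the result, costs $\tilde O(1)$ bits per link.

### A. Proof of Lemma 1

Put $w_t=\|v(t)\|^p/\tau$. Since $v$ is integral, $w_t=0$ or $1/\tau\le w_t\le\rho$. The events $t\in T$ are independent with probabilities $w_t$, and $\sum_tw_t\le1$. This gives $\mathbb E|T|^2\le2$, and (C) gives the tail bound.

Let $\theta_t$ be the largest power of two not exceeding $\max\{1,(\tau U_t)^{1/p}\}$. Set $g(t)=v(t)/\theta_t$ if $U_t\le\rho$, and $g(t)=0$ otherwise. Then

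$$\|g(t)\|\ge1\quad(t\in T),\qquad\|g(t)\|^2\le4(w_t/U_t)^{2/p}\,\mathbb 1[U_t\le\rho]. \tag{8}$$

For an interval $I$, let $\mu(I)=\sum_{t\in I}\|g(t)\|^2$. The square of a random signed sum of the coordinates of $g$ on $I$ has mean $\mu(I)$ and variance at most $2\mu(I)^2$ [4]. The signed sum is linear in the nodes' data, and each share is a dyadic rational of $\tilde O(1)$ bits. By (M), the root can therefore estimate $\mu(I)$ within $\mu(I)/2$ using $\tilde O(1)$ bits per link.

Starting from $[1,n]$, keep an interval if its estimate is at least $\frac12$, and then test its two halves. At kept singletons, fetch $v(t)$ and decide whether $t\in T$. There are $O(N)$ possible tests, so all of them are reliably accurate. By (8), every interval meeting $T$ is then kept.

A kept interval has $\mu(I)\ge\frac13$. By (8) and $\vartheta\le2/p$, it contributes at least $\frac1{12}$ to

$$X=\sum_t\mathbb 1[U_t\le\rho]\min\{1,(w_t/U_t)^\vartheta\}.$$

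Hence at most $12X$ intervals are kept on each of the $O(\log N)$ levels. For $w_t>0$, the $t$-th summand has mean

$$w_t+w_t^\vartheta\int_{w_t}^\rho u^{-\vartheta}\,du\le w_t^\vartheta\rho^{1-\vartheta}(1+\ln\tau).$$

Concavity gives $\sum_tw_t^\vartheta\le n^{1-\vartheta}$. Thus $\mathbb EX\le(\rho n)^{1-\vartheta}(1+\ln\tau)$, and (C) with $\lambda=6\,\mathbb EX+\Lambda^2$ bounds the cost. ∎

### B. Proof of Lemma 2

Put $\eta'=\eta/2^{Q+2}$ and $\kappa(a,a')=|a-a'|^q-|a|^q-|a'|^q$.

*Step 1: factoring the kernel.* We construct a public map $\phi$ from the integers in $[-2^{b+1},2^{b+1}]$ to $\mathbb R^D$, and a public matrix $\Gamma$, with $D,\|\Gamma\|=\tilde O(1)$ and

$$\|\phi(a)\|^2\le2|a|^q,\qquad|\kappa(a,a')-\phi(a)^\top\Gamma\phi(a')|\le\eta'(|a|^q+|a'|^q). \tag{9}$$

For $q\le2$, the function $|a-a'|^q$ is a squared Hilbert-space distance [22]. The Johnson–Lindenstrauss lemma [23] gives $\phi$ with $D=O(b/\eta'^2)$, $\phi(0)=0$, and $\|\phi(a)-\phi(a')\|^2$ within relative error $\eta'/3$ of $|a-a'|^q$. Take $\Gamma=-2\,\mathrm{Id}$. Polarization and $|a-a'|^q\le2(|a|^q+|a'|^q)$ give (9).

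For $q>2$, let $\xi=\eta'/(3Q2^Q)$. Round each $a\ne0$ toward zero to a level $\bar a\in\{\pm(1+\xi)^j:j\ge0\}$. There are $D=O(b/\xi)$ levels. Let $\phi(a)$ be $|\bar a|^{q/2}$ times the basis vector of level $\bar a$, and let $\phi(0)=0$. For levels $u,u'$, set $\Gamma_{uu'}=\kappa(u,u')/|uu'|^{q/2}$ if $\xi\le|u/u'|\le1/\xi$, and $\Gamma_{uu'}=0$ otherwise. The entries are at most $(2^Q+2)\xi^{-Q/2}$ in modulus, so $\|\Gamma\|=\tilde O(1)$.

Let $\mu=\max(|a|,|a'|)$. On the real square $[-\mu,\mu]^2$, both partial derivatives of $\kappa$ are at most $Q2^Q\mu^{q-1}$ in modulus. Rounding therefore changes $\kappa$ by at most $2Q2^Q\xi\mu^q$. Since $\kappa$ vanishes on the axes, a discarded pair has $|\kappa(\bar a,\bar a')|\le Q2^Q\xi\mu^q$. This proves (9).

*Step 2: many quadratic forms from one sample.* Let $v=\sum_iv^{(i)}$ have at most $2N$ entries in $\mathbb R^{D'}$, where $D'=\tilde O(1)$ and node $i$ knows $v^{(i)}$. Suppose that $v$ and all $v^{(i)}$ have total norm at most 2. Given public matrices $M_{e,t}$ of norm at most 1, we claim that the $N$ numbers $\sum_tv(t)^\top M_{e,t}v(t)$ can be reliably learned within any $\eta''\in(0,1)$ with $1/\eta''=\tilde O(1)$, using $\tilde O(1)$ bits per link.

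Each node rounds its coordinates to multiples of $\xi'=\eta''/(10K\sqrt{2ND'})$. The rounded sum $\bar v$ is within $\eta''/10$ of $v$ in total norm, so each form changes by at most $\eta''/2$. Apply Lemma 1 to $\bar v/\xi'$ with $p=2$, $\rho=1$ and $\tau=9/\xi'^2$. The variable

$$9\sum_{t\in T}\frac{\bar v(t)^\top M_{e,t}\,\bar v(t)}{\|\bar v(t)\|^2}$$

is unbiased for the rounded form, and its modulus is at most $9|T|$. Now (M) and a union bound over $e$ prove the claim.

*Step 3: assembling.* Since $W\ge1$, adding local sums rounded to multiples of $\eta'/K$ gives a public $\bar W$ with $|\bar W/W-1|\le\eta'$. Put $F=\phi\circ\alpha$ and $G=\phi\circ\beta$. Extend $\alpha,\beta,F,G$ by zero to $\mathbb Z_{2N}$. By (9), $\Psi(e)$ is within $\eta'W$ of

$$\sum_t\Big(|\alpha(t)|^q\,\mathbb 1[t+e\in J]+|\beta(t)|^q\,\mathbb 1[t-e\in I]\Big)+\sum_tF(t)^\top\Gamma G(t+e).$$

Step 2, applied to $v(t)=\bar W^{-1/2}(|\alpha(t)|^{q/2},|\beta(t)|^{q/2})$, gives the first sum divided by $\bar W$ within $\eta'$.

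With the unitary Fourier transform on $\mathbb Z_{2N}$, the second sum equals

$$\sum_\omega\operatorname{Re}\big[\exp(\mathrm i\pi\omega e/N)\,\hat F(\omega)^*\,\Gamma\,\hat G(\omega)\big].$$

Regard $v(\omega)=\bar W^{-1/2}(\hat F(\omega),\hat G(\omega))$ as a vector in $\mathbb R^{4D}$. By linearity, it is a sum of local transforms. By Parseval's identity and (9), its total squared norm, like that of each share, is at most $2W/\bar W\le4$. Step 2, with the forms and the accuracy divided by $1+\|\Gamma\|$, gives the second sum divided by $\bar W$ within $\eta'$.

We now know $\Psi(e)/\bar W$ within $4\eta'$. It differs from $\Psi(e)/W$ by at most $2^{Q+1}\eta'$. The total error is at most $\eta$. ∎

### C. Proof of Proposition 1

If $t\in I_c$ and $e\in E$, then $t+e\in c+H'$. Hence $t+e\in J_c$ exactly when $t+e<\ell$, and in that case

$$\beta_c(t+e)-\alpha_c(t)=Y(t+s_0+e)-Y(t).$$

Each $t\in[0,\ell)$ belongs to $I_c$ for exactly $|H|$ centers, namely $c\in t-H$. This proves (5).

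For (6), fix for each $h\in H'$ a representation $h=e_1+\dots+e_{k+1}$ with $e_j\in E$. If $t\ge0$ and $t+h<\ell$, the path

$$t\to t+s_0+e_1\to t+e_1\to t+e_1+s_0+e_2\to t+e_1+e_2\to\cdots\to t+h$$

stays in $[0,N)$. It has at most $2k_0$ steps, and every step length belongs to $B$. Call it $P(t,h)$.

Consider a probe with offset $h$, and a center with $c+h\in[0,\ell)$. We join $c^\circ$ to $c+h$ as follows.

- If $c\ge0$, use $P(c,h)$.
- If $c<0$, use $P(c+h^*,h)$, followed by $P(c+h,h^*)$ reversed. Both are admissible, because $c+h+h^*<2h^*\le\ell$.

For a probe from the copy of $H'$, append the step from $c+h$ to $c+h+s_0$.

Thus $v_\pi(c)$ is a signed sum of at most $L=5k_0$ increments $d_j(c)$ at scales in $B$, and

$$|v_\pi(c)|^q\le L^{Q-1}\sum_j|d_j(c)|^q. \tag{10}$$

Within each of the two cases, $d_j(c)=Y(c+a_j+s_j)-Y(c+a_j)$, where $a_j$ and $s_j\in B$ do not depend on $c$. The sum of $|d_j(c)|^q$ over the centers of that case is therefore at most $S_q(s_j)\le\Delta$. Summing (10) over both cases gives $2L^Q\Delta=\tau$.

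Finally, $N-s_j\ge\ell/2$, so Assumption 1 gives $|d_j(c)|^q\le2R\Delta/\ell$. Inserting this in (10) gives the second bound. ∎

### D. Proof of Proposition 2

*Accuracy.* By (6), Lemma 1 applies to every probe with $p=q$, $\rho=\min(1,R/\ell)$ and $n=\ell+h^*\le3\ell/2$. Averaging over $\pi$ and using (4),

$$\Pr(c\in T)=\frac{W_c}{|\Pi|\,\tau}.$$

Centers with $W_c=0$ are never selected and have $\Psi_c=0$. Hence (5) and (7) give $\mathbb EZ(e)=S_q(s_0+e)$. Also $0\le Z(e)\le3\cdot2^Q\tau|T|$, so $\operatorname{Var}Z(e)\le18\cdot4^Q\tau^2$.

Since $\tau/\Delta=\tilde O(1)$, (M) shows that a median of means of $\tilde O(1)$ trials is reliably within $\eta\Delta/2$ of $S_q(s_0+e)$ for all $e\in E$.

Reliably, each trial selects at most $\Lambda^2$ centers. For each of them, broadcast $c$ and $Y(c^\circ)$. Every value of $\alpha_c$ and $\beta_c$ is then known to the node storing the corresponding sample. Apply Lemma 2 with accuracy $\eta\Delta/(6\tau\Lambda^2)$. This changes each $Z(e)$, and hence the median of means, by at most $\eta\Delta/2$.

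*Cost.* Everything except the search in Lemma 1 for a probe costs $\tilde O(1)$ bits per link. That search costs $\tilde O(R^{1-2/Q})$ bits per link, because $\rho n\le3R/2$ and $1-\vartheta\le1-2/Q$.

Now take a contiguous layout on a star, with the hub as root. The value $v_\pi(c)$ involves only samples among $c$, $c+h^*$ and $c+a$, where $a$ depends only on $\pi$. To test an interval $I$ of centers, the hub contacts only the nodes whose shards meet $I$, $I+h^*$ or $I+a$.

A family of $M$ disjoint intervals meets the $K$ shards in at most $M+K$ interval–shard pairs. A level with $M$ tests therefore costs $\tilde O(M+K)$ bits in total, and $M=\tilde O(R^{1-2/Q})$. Fetching a kept singleton involves at most two nodes, and only $T$ is broadcast. ∎

### E. Proof of Theorem 1 and Corollary 1

Algorithm 1 maintains $S_q\le\Delta$ on the open scales. This is true initially. The estimates have error at most $\varepsilon\Delta/4\le\Delta/8$. A scale that stays open therefore has $S_q(s)<\Delta/2$. A scale that closes has $S_q(s)\ge\Delta/4$, so its relative error is at most $\varepsilon$. A scale open at the end has $S_q(s)<\frac12$, and so $S_q(s)=0$, because the increments are integers.

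All nodes hold the same estimates, so they compute the same open set and the same blocks without communication. From one block to the next, $\ell$ shrinks by a factor smaller than $1-1/(2k_0)$. There are thus $O(\log^2N)$ blocks for each of the $O(\log N+Qb)$ values of $\Delta$.

To cover all orders, let $\xi=Q/\lceil4Q(b+1)/\varepsilon\rceil$. Run the algorithm with accuracy $\varepsilon/2$ at the orders $\xi,2\xi,\dots,Q$. For any $q\in(0,Q]$, report the result for the least grid order $q'\ge q$. Nonzero increments have modulus between 1 and $2^{b+1}$, so

$$S_q\le S_{q'}\le2^{\varepsilon/4}S_q\le(1+\varepsilon/4)S_q.$$

This gives (2).

In total there are $\tilde O(1)$ calls of Proposition 2, each using $\tilde O(1)$ sweeps. The failure probability is at most $N\Lambda^C2^{-\Lambda^2}\le\delta\Lambda^C2^{\Lambda-\Lambda^2}$. This is at most $\delta$ after adding to $\Lambda$ a constant depending on $Q$, which does not affect $\tilde O$. Stopping the protocol when it exceeds its budget makes the cost bounds unconditional.

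Corollary 1(a) follows from $|\log_2(1+u)|\le2|u|$ for $|u|\le\frac12$. For (b), request all scales with $R=N$ and $\delta=\frac12$. The output is determined by the selected centers and by the indices and values sampled in Step 2 of Appendix B. Decoding them does not require the random string. In a successful run these data occupy $\tilde O(1)$ bits, and every record has a successful run. ∎

### F. Proof of Theorem 2

Let Alice and Bob simulate the two groups. We use the following two-party bounds. The randomized ones hold with shared randomness and error $\frac13$.

- Deciding whether $\|x-y\|_\infty\le1$ or $\|x-y\|_\infty\ge M$, for $x,y\in\{0,\dots,M\}^n$, needs $\Omega(n/M^2)$ bits [6].
- Disjointness of two subsets of $[1,n]$ needs $\Omega(n)$ bits. So does deterministic equality of $n$-bit strings [20].
- If Alice has $x\in\{0,1\}^n$ and Bob has $i,x_1,\dots,x_{i-1}$, a one-way message from which Bob learns $x_i$ needs $\Omega(n)$ bits [21].

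(a) Take $n=\lfloor R/2\rfloor$, $M=\lceil(4n)^{1/Q}\rceil$ and $k=\lfloor N/(2n)\rfloor\ge N/(4n)$. Fill the two halves with $k$ copies of $x$ and of $y$, respectively, followed by zeros. The largest increment at scale $N/2$ occurs at least $k$ times. Assumption 1 holds, since $N/(2k)\le2n\le R$. In the two cases, $S_Q(N/2)$ is at most $kn$ or at least $4kn$, and (2) separates them. Finally, $n/M^2=\Omega(R^{1-2/Q})$.

(b) Compare the zero record with the record that is 1 on the first half and 0 on the second. Both satisfy Assumption 1 with $R=1$. A node of the second group has the same data in both cases, but it must give different answers. Its two probabilities of receiving a bit therefore sum to at least $\frac13$. For one of the two records, the expected traffic is at least $K/12$.

(c) Let $n=N/2$ and $M=\lceil(4n)^{1/|q|}\rceil$. Alice writes 0 on her set and $-M$ elsewhere. Bob writes 1 on his set and $M$ elsewhere. Then $S_q(N/2)\ge1$ if the sets meet, and $S_q(N/2)\le nM^q\le\frac14$ otherwise.

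(d) For binary halves, $S_q(N/2)$ is their Hamming distance. A relative approximation decides equality. The exact value, together with the sizes of the two sets, decides disjointness.

(e) Alice writes $x\in\{0,1\}^{N/2}$. Bob ends his half with $x_1,\dots,x_{i-1},0$. Then $S_q(N-i)=x_i$. ∎

### G. Proof of Proposition 3

Multiply each $A_t$ on the left by a shared random sign matrix with $D=\tilde O(1)$ rows, and let $v(t)$ be the resulting integer image of $Y$. By [23], reliably, every $(\|v(t)\|/\sqrt D)^q$ with $0<q\le Q$ is within relative error $\varepsilon/10$ of $\|A_tY\|^q$. In particular, the dominance ratio of $v$ is at most $2R$.

If $\sum_t\|v(t)\|^q\le\Delta$, Lemma 1 applies with $\tau=\Delta$ and $\rho=\min(1,2R/n)$. The variable $\Delta|T|$ is unbiased for this sum and has variance at most $\Delta^2$. Together with (M), it replaces Proposition 2 in the halving argument of Appendix E. Nonzero terms lie between 1 and $2^{\tilde O(1)}$, so $\tilde O(1)$ halvings and $\tilde O(1)$ grid orders suffice. ∎

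### H. Proof of Theorem 3

*One scale.* For an interval $I$, let $G(I)=\sum_{t\in I}z_tz_t^\top$, where $z_t=(1,t,\dots,t^m,Y(t))^\top$. The residual sum of squares on $I$ is the minimum of $w^\top G(I)w$ over vectors $w$ whose last coordinate is 1. It is monotone and homogeneous in $G(I)$.

Each node scans the prefixes of its shard, starting from the empty one. It records a checkpoint (position and matrix) whenever the current matrix $G$ violates $G\preceq e^\eta G_{\rm last}$, where $G_{\rm last}$ is the previous checkpoint.

At a checkpoint, either the rank increases, which happens at most $m+2$ times, or the product of the nonzero eigenvalues grows by a factor greater than $e^\eta$. Up to sign, that product is a coefficient of the characteristic polynomial of an integer matrix. It thus lies between 1 and $2^{\tilde O(1)}$. So there are $\tilde O(1)$ checkpoints. Each node sends them to the hub, together with the matrix of its whole shard.

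Suppose that a segment starts in shard $i$ and ends in shard $j>i$. Its matrix is the sum of three parts: a suffix matrix known to node $i$, the matrices of the shards in between, and a prefix matrix of shard $j$. Replacing the last part by its latest checkpoint changes $V$ by a factor of at most $e^\eta$.

For fixed $s$, at most $2K$ pairs $(i,j)$ occur, since both indices are nondecreasing in $t$. For each pair, the hub sends node $i$ the intermediate sum and the checkpoints of node $j$. Each node then returns, in floating point, the sum over the segments that start in its shard. After rescaling $\eta$, this evaluates $\ln u_q(s)$ within $\eta$ at total cost $\tilde O(K)$.

*All scales.* We have $V(t,s+1)\ge\max\{V(t,s),V(t+1,s)\}$. Let $t^*$ minimize $V(\cdot,s)$. Match $(t,s+1)$ with $(t,s)$ if $t<t^*$, and with $(t+1,s)$ otherwise. This omits only a smallest value at scale $s$. Hence $u_q(s)$ is nondecreasing in $s$ for $q\ge0$, and nonincreasing for $q\le0$. Also $|\ln u_q(s)|=\tilde O(1)$.

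Bisect the range of scales, splitting an interval whenever it has interior points and its endpoint estimates differ by more than $3\eta$. On a split interval, $\ln u_q$ varies by more than $\eta$. By monotonicity, only $\tilde O(1)$ intervals are split at each depth. On an unsplit interval with interior points, an endpoint estimate is within $6\eta$ of every value.

Finally, $\ln u_q(s)$ is $\tilde O(1)$-Lipschitz in $q$, so a grid of $\tilde O(1)$ orders suffices. Take $\eta$ to be a small constant multiple of $\varepsilon$, and broadcast the evaluated values. ∎

### I. Proof of Theorem 4

We use Grolmusz's theorem [18] in the form given in [19]. There is $c_0>0$ such that, for all large $h$, there are a set $A\subseteq\mathbb Z_{15}\setminus\{0\}$ of size 3 and vectors $u_1,\dots,u_k\in\mathbb Z_{15}^h$ with

$$k\ge\exp\Big(\frac{c_0\log^2h}{\log\log h}\Big),\qquad\langle u_i,u_i\rangle=0,\qquad\langle u_i,u_l\rangle\in A\quad(i\ne l).$$

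*Encoding.* Let $g$ generate $\mathbb F_{16}^\times$, and let $\operatorname{Tr}:\mathbb F_{16}\to\mathbb F_2$ be the trace. Let $P(X)=\sum_{j=0}^3p_jX^j$ have the roots $g^r$, $r\in A$. Since $P(1)\ne0$, we may scale $P$ so that $\operatorname{Tr}P(1)=1$. For a message $a\in\{0,1\}^k$, define

$$f(w)=\sum_la_lg^{\langle u_l,w\rangle},\qquad f_j(w)=(-1)^{\operatorname{Tr}(p_jf(w))}.$$

We have $\sum_jp_jf(w+ju_i)=\sum_la_lg^{\langle u_l,w\rangle}P(g^{\langle u_l,u_i\rangle})$, and only the term $l=i$ survives. Hence

$$\prod_{j=0}^3f_j(w+ju_i)=(-1)^{a_i\operatorname{Tr}(g^{\langle u_i,w\rangle}P(1))}. \tag{11}$$

*Passing to integers.* Let $M=6300h$, $n=M^h$ and $N=4n$. Identify $t\in[0,n)$ with its vector of base-$M$ digits, so that $f_j(t)$ is defined. Let $d_i$ be the integer whose digits are the entries of $u_i$, taken in $\{0,\dots,14\}$. Put

$$C_i=\sum_{t=0}^{n-3d_i-1}\ \prod_{j=0}^3f_j(t+jd_i).$$

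For all but $42hn/M=n/150$ values of $t\in[0,n)$, adding $3d_i$ causes no carry. Such $t$ occur in the sum, and (11) applies to them. Since 15 divides $M$, at least $n/15$ values of $t$ satisfy $\langle u_i,t\rangle=0$.

The number of negative terms in $C_i$ is therefore at most $n/150$ if $a_i=0$, and at least $9n/150$ if $a_i=1$. So any estimate of $C_i$ within $n/20$ determines $a_i$.

*Recovering $C_i$ from moments.* Let $(\lambda_0,\dots,\lambda_3)=(3,1,1,3)$. For $\sigma\in\{\pm1\}^4$, define a record by $Y_\sigma(jn+t)=\sigma_j\lambda_jf_j(t)$, for $0\le j\le3$ and $0\le t<n$. At scale $s_i=n+d_i$, its third difference at $t\in[0,n-3d_i)$ is $3\sum_j(-1)^{3-j}\sigma_jf_j(t+jd_i)$. Summing over the 16 sign patterns gives

$$\sum_\sigma\sigma_0\sigma_1\sigma_2\sigma_3\,S_q^{(3)}(s_i;Y_\sigma)=\kappa_qC_i,\qquad\kappa_q=3^q(2\cdot4^q-8\cdot2^q).$$

Here $\kappa_q\ne0$ because $q\ne2$.

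Each moment on the left is at most $12^qn$. With $\varepsilon_q=|\kappa_q|/(320\cdot12^q)$, approximate tables for the 16 records therefore give every $C_i$ within $n/20$, and so they determine $a$. Thus $|\mathcal F|^{16}\ge2^k$. Since $\log N=\Theta(h\log h)$, the stated bound follows. ∎
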